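# Certifying Sample Quality for Intractable Exponential Families with Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostics for doubly intractable posteriors use auxiliary draws from the model, so they presuppose a perfect sampler or a Markov chain that has mixed. We show that replicated data can replace this assumption. Suppose that $n$ independent observations come from a $p$-parameter exponential family with bounded sufficient statistics, and that the parameter is drawn from a log-concave prior. We run an arbitrary reversible chain through the observations, build an explicit approximation to the posterior, and check it using between-chain and within-chain variances. However slowly the chain mixes, the expected total variation error that passes the check is at most a chosen tolerance plus $O(\sqrt{p\log n/n})$. The constant is explicit in the ranges of the statistics, the prior, and a curvature threshold. In regular models with a good pilot estimate, the check passes with high probability once the chains are long enough relative to the autocorrelation time. The rate is optimal up to the factor $\sqrt{\log n}$. Unless NP = RP, every polynomial-time procedure that accepts regular, perfectly simulable models with high probability lets through an error of order $\min(1,\sqrt{p/n})$ on some model.

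*Keywords:* Bartlett identity, Doubly intractable distributions, Gelman–Rubin diagnostic, Markov chain Monte Carlo, Sample quality certificate

## 1 Introduction

Ising models, exponential random graph models and other Markov random fields have likelihoods $h(x\mid\theta)/c(\theta)$ in which $c(\theta)$ cannot be evaluated. Their posteriors are called doubly intractable. The exchange algorithm (Murray et al., 2006) targets such a posterior exactly, but it needs perfect draws from the model. Practical methods such as double Metropolis–Hastings (DMH; Liang, 2010) substitute the output of an auxiliary Markov chain. See Park and Haran (2018) and Haran et al. (2026) for reviews.

Kang et al. (2024) asked how a user can tell whether the resulting sample is accurate. Their curvature and kernel Stein diagnostics estimate derivatives of $\log c$ from further auxiliary draws. If the auxiliary chain misses part of the sample space, the sampler and the diagnostic can use the same wrong normalizing function and agree with each other. Moreover, passing one of these tests gives no numerical bound on the error.

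We determine, up to a logarithmic factor, how much accuracy can be certified when nothing is assumed about mixing. We work with $n$ independent observations from a correctly specified exponential family and a log-concave prior, and we average errors over the prior and the data. There are three results.

1. **Validity.** We construct an explicit approximation $Q$ and a check for it. For bounded statistics and any reversible auxiliary chain, the error that passes the check is at most a chosen tolerance plus a multiple of $\sqrt{p\log n/n}$ (Theorem 1). A certified $Q$ can then serve as the gold standard for any other sampler.
2. **Feasibility.** In a regular model with a good pilot estimate, chains of length of order $\tau(p^2+p/b^2)$ suffice to pass when $n\ge p^2$ and the other thresholds are fixed (Theorem 2). Here $b$ is the tolerance, and $\tau$ is an autocorrelation time that the check does not need to know.
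3. **Optimality.** Unless NP = RP, no general-purpose polynomial-time procedure improves on the order $\min(1,\sqrt{p/n})$, even if it may decline every model that lacks a perfect sampler (Theorem 3).

In the worst case, then, certifiable accuracy is set by the number of replicates per parameter, and no polynomial amount of extra simulation changes this.

Section 2 fixes the setting, and Section 3 defines certification and reviews earlier work. Section 4 presents the certificate, and Section 5 compares it with all efficient diagnostics. Section 6 gives applications, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Exponential Families with Intractable Normalizing Functions

Let $f_\theta(x)=h(x\mid\theta)/c(\theta)$ be a density with respect to a base measure $\nu$, where $h(x\mid\theta)=\exp\{\theta^\top S(x)\}$ and $c$ is finite on $\mathbb R^p$. Write
$$A=\log c,\qquad \mu=\nabla A,\qquad \Sigma=\nabla^2A,\qquad D(\theta,v)=A(\theta+v)-A(\theta)-v^\top\mu(\theta).$$
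By the first two Bartlett identities, $\mu(\theta)$ and $\Sigma(\theta)$ are the mean and covariance of $S$ under $f_\theta$. The function $D(\theta,\cdot)\ge0$ is the cumulant generating function of $S-\mu(\theta)$.

The prior has a log-concave density $p_0$ with closed convex support $\Theta$. Unless stated otherwise, probabilities refer to the experiment
$$\theta\sim p_0,\qquad X_1,\dots,X_n\mid\theta\ \text{ i.i.d. }\sim f_\theta,$$
together with any simulation. The posterior is $\Pi$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance, which takes values in $[0,1]$.

## 3 The Need for Certificates

A *certifier* receives the model and the data, and either declines or passes an approximation $Q$. Its *undetected error* is
$$\mathrm E\big[\mathbf 1\{\text{pass}\}\,\mathrm{TV}(Q,\Pi)\big].$$
We want this quantity to be small whether or not the auxiliary chain mixes. We also want the certifier to pass when the chain works well.

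Existing error bounds for doubly intractable posteriors assume exact auxiliary draws or known ergodicity properties (Alquier et al., 2016; Habeck et al., 2020). Coupling bounds need a kernel that preserves the target (Biswas and Mackey, 2024). Bidirectional Monte Carlo needs data simulated exactly from the model (Grosse et al., 2016). Deciding whether a general chain has mixed is computationally hard (Bhatnagar et al., 2011).

The observations themselves are exact draws from the model, at an unknown parameter. Starting chains at them is an old idea (Hinton, 2002). It yields valid tests and confidence sets without mixing (Besag and Clifford, 1989; Dombowsky et al., 2026), although these do not bound the distance to the posterior. Koehler et al. (2024) show that such starts give model draws with total variation error of order $n^{-1/2}$, assuming a higher-order spectral gap.

Posterior accuracy demands more. An error of $n^{-1/2}$ standard deviations in the simulated mean of $S$ is the smallest that direct comparison with the data can detect. Yet it already moves the posterior by one posterior standard deviation. Likewise, a region of probability $1/n$ may contain no observation and still change the likelihood by a constant factor. To our knowledge, no earlier result certifies vanishing posterior error for general exponential families without assumptions on the quality of the auxiliary draws.

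## 4 An Anchored Curvature Certificate

### 4.1 Construction

Fix an integer $k$ with $n/2\le k\le n$, and thresholds $\lambda>0$, $b>0$ and $\alpha\in(0,1)$. The following objects may depend arbitrarily on the *tuning data* $X_{k+1},\dots,X_n$ and on independent randomness:

- a center $\psi\in\Theta$ and a finite radius $r>0$, which define $\mathcal C=\{\theta\in\Theta:|\theta-\psi|\le r\}$;
- a positive density $\rho$ known up to a constant, for example $f_\psi$;
- a $\rho$-reversible kernel $P$ and a chain length $N$;
- a continuous initial guess $m_0(\theta)$ of the function $\mu(\theta)$.

Independently for each $i\le k$, draw $J_i$ uniformly from $\{1,\dots,N\}$ and set $Y_{iJ_i}=X_i$. Run $P$ from this state in both directions, independently, to fill out a path $Y_i=(Y_{i1},\dots,Y_{iN})$. We call this path *anchored* at $X_i$. Define
$$\hat c_i(\theta)=\sum_{j=1}^N\frac{h(Y_{ij}\mid\theta)}{\rho(Y_{ij})},\qquad w_{ij}(\theta)=\frac{h(Y_{ij}\mid\theta)}{\rho(Y_{ij})\,\hat c_i(\theta)}.$$
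Then $m_i=\nabla\log\hat c_i$ and $W_i=\nabla^2\log\hat c_i$ are the weighted mean and covariance of $S$ along path $i$. With $\bar m_{i-1}=(m_0+\dots+m_{i-1})/i$, put
$$W(\theta)=\frac1k\sum_{i=1}^kW_i(\theta),\qquad B(\theta)=\frac1k\sum_{i=1}^k|m_i(\theta)-\bar m_{i-1}(\theta)|^2,\qquad L(\theta)=\prod_{i=1}^kw_{iJ_i}(\theta).$$

**Definition 1 (Anchored Curvature Certificate, ACC).** The ACC passes if
$$W\succeq\lambda I\ \text{ on }\mathcal C,\qquad B\le\lambda b^2\ \text{ on }\mathcal C,\qquad L\le\alpha L(\psi)\ \text{ on }\Theta\setminus\mathcal C .$$
It then returns
$$Q(d\theta)\ \propto\ \mathbf 1_{\mathcal C}(\theta)\,p_0(\theta)\prod_{i=1}^nh(X_i\mid\theta)\prod_{i=1}^k\hat c_i(\theta)^{-n/k}\,d\theta .$$

The ingredients are familiar. The paths are the serial construction of Besag and Clifford (1989), and $\hat c_i$ is a Monte Carlo normalizing function in the sense of Geyer and Thompson (1992). The function $L$ is a ranking likelihood (cf. Ma and Collins, 2018), and the third check is a split likelihood ratio bound (Wasserman et al., 2020).

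The first two checks are versions of the within-chain and between-chain variances of Gelman and Rubin (1992). Indeed, the identity $\sum_{i=1}^k\frac{i}{i+1}|m_i-\bar m_{i-1}|^2=\sum_{i=0}^k|m_i-\bar m_k|^2$ gives
$$\frac1k\sum_{i=0}^k|m_i-\bar m_k|^2\ \le\ B\ \le\ \frac2k\sum_{i=0}^k|m_i-\bar m_k|^2. \tag{1}$$
At the true parameter, the curvature of $\log c$ splits as $\Sigma=\mathrm E\,W_i+\operatorname{cov}(m_i)$. The ACC requires the first part to be large and the second to be small.

All three checks concern explicit smooth functions, so for fixed $p$ they can be verified on a grid. Since $L$ is log-concave, the third need only be verified where $|\theta-\psi|=r$. The distribution $Q$ is log-concave and has a tractable unnormalized density.

### 4.2 Validity for Every Auxiliary Chain

**Assumption 1.** There is a constant $K$ such that $\int\operatorname{tr}\Sigma(\theta+v)\,p_0(\theta)\,d\theta\le K$ for all $v\in\mathbb R^p$.

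This holds automatically for bounded statistics, even in the presence of phase transitions. If $S_j$ takes values in an interval of length $R_j$, then so does $\partial_jA$. Hence $\int\partial_j^2A\,d\theta_j\le R_j$, and we may take
$$K=\sum_{j=1}^pR_jM_j,\qquad M_j=\int\sup_{\theta_j}p_0(\theta)\,d\theta_{-j}. \tag{2}$$
For a product prior, $M_j$ is the maximum of the $j$th marginal density.

**Theorem 1.** In the setting of Section 2, suppose that Assumption 1 holds. Let $q=\min\{1,\alpha+\Pr(\text{the ACC declines})\}$. For every choice of the objects in Section 4.1,
$$\mathrm E\big[\mathbf 1\{\text{pass}\}\,\mathrm{TV}(Q,\Pi)\big]\ \le\ \alpha+b+\pi\sqrt{\frac{K\,q\log(en/q)}{n\lambda}} .$$
In particular, the undetected error is at most
$$\varepsilon_n=\alpha+b+\pi\sqrt{\frac{K\log(en)}{n\lambda}} .$$

The proof is in Appendix A. The kernel need not even be irreducible, and $\varepsilon_n$ can be computed before any simulation. When $K/\lambda=O(p)$, its last term is $O(\sqrt{p\log n/n})$.

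The argument has two main steps. At the true parameter, the error in the score of $Q$ is a sum of independent centered terms. The statistic $B$ controls this sum, apart from the effect of rare large terms that did not occur. Such terms are large only where $\log c$ bends sharply nearby, and Assumption 1 limits how often this can happen under the prior.

For a class $\mathcal Z$ of functions with values in $[0,1]$, let $d_{\mathcal Z}(F,F')=\sup_{z\in\mathcal Z}|\int z\,dF-\int z\,dF'|$. Markov's inequality and the triangle inequality give the following consequence.

**Corollary 1.** Under the conditions of Theorem 1, with probability at least $1-\delta$, either the ACC declines or
$$\big|d_{\mathcal Z}(F,\Pi)-d_{\mathcal Z}(F,Q)\big|\le\varepsilon_n/\delta$$
simultaneously for all probability measures $F$ and all such classes $\mathcal Z$.

One may take $F$ to be the empirical distribution of any sampler's output. A single certificate therefore gives two-sided bounds on the tail-probability errors of DMH for every inner chain length.

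### 4.3 When the Certificate Passes

Take $n\ge2$, $k=\lceil n/2\rceil$ and $\rho=f_\psi$. Let $\psi$, $P$ and $N$ depend only on $X_{k+2},\dots,X_n$, and compute $m_0$ from a path anchored at $X_{k+1}$. We condition on those choices and on the true value $\theta_0\in\Theta$. Write $\bar p=p+\log(1/\alpha)$.

**Assumption 2.** For some $\kappa\ge4$ and $\tau\ge1$, with $\Lambda=\kappa\lambda$:

(a) $|\psi-\theta_0|^2\le\kappa\bar p/(n\lambda)$.

(b) $4\lambda I\preceq\Sigma\preceq\Lambda I$ on $\mathcal C$, and $D(\psi,v)\le\Lambda|v|^2/2$ for all $v$.

(c) For the stationary chain with kernel $P$ and every square-integrable $g$,
$$\operatorname{var}\Big\{N^{-1}\sum_{j=1}^Ng(S(Y_j))\Big\}\le\frac\tau N\operatorname{var}_\psi\{g(S)\}.$$

Part (c) holds with $\tau=2/\gamma$ if $P$ has spectral gap $\gamma$. It concerns only functions of $S$, at one parameter value.

**Theorem 2.** For every $\kappa\ge4$ and $\delta\in(0,1)$ there are constants $C_1,C_2$, depending only on $\kappa$ and $\delta$, with the following property. Suppose that $r^2=C_1\bar p/(n\lambda)$, that Assumption 2 holds, and that
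$$N\ \ge\ C_2\,\tau\Big(\bar p^{\,2}+\frac{\bar p}{b^2}\Big)\exp\Big(\frac{C_2\bar p}{\sqrt n}\Big).$$
Then, with conditional probability at least $1-\delta$, all three checks in Definition 1 hold with a factor of two to spare.

The proof is in Appendix B. The exponential factor is bounded when $n\ge\bar p^{\,2}$. The size of each observation enters the required length only through $\tau$ and $\kappa$. If Assumption 2 fails, the ACC may decline, but Theorem 1 still applies.

## 5 Comparison with All Efficient Diagnostics

The last term of $\varepsilon_n$ does not decrease with $N$. We now show that this is unavoidable.

Fix $p$ and $n$. An *instance* consists of the following:

- an integer $w\ge1$, written in unary, which specifies the uniform prior on $\Theta=[-w,w]^p$;
- Boolean circuits that compute rational base weights $\nu(x)\ge0$, not all zero, and a statistic $S(x)\in[-2w,2w]^p$ for binary strings $x$ of a given length;
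- a routine that, given $\psi$, performs one step of an $f_\psi$-reversible kernel at unit cost.

By (2), every instance satisfies Assumption 1 with $K=2p$. Call an instance *easy* if, for every $\theta\in\Theta$, the kernel returns an independent exact draw from $f_\theta$ and
$$\tfrac12I\preceq\Sigma(\theta)\preceq2I,\qquad D(\theta,v)\le|v|^2\ \text{ for all }v,\qquad|\mu(\theta)-\theta|^2\le p/n .$$
An *efficient certifier* is a randomized algorithm that reads the instance and the data and runs in time polynomial in the length of the instance. It either declines or returns a polynomial-time sampler for some distribution $Q$. The polynomials may depend on $p$ and $n$.

**Theorem 3.** There are absolute constants $c_*,C_*>0$ such that the following hold for every fixed $p\ge1$.

(i) For each $n\ge4$, there is an efficient certifier that declines with probability at most $c_*$ on every easy instance and has undetected error at most $C_*\sqrt{p\log n/n}$ on every instance.

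(ii) Let $n\ge1$. Suppose that an efficient certifier declines with probability at most $c_*$ on every easy instance and has undetected error at most $c_*\min(1,\sqrt{p/n})$ on every instance. Then NP = RP.

The proof is in Appendix C. If the base weights can only be queried, the same proof rules out the certifier in (ii) without any complexity assumption.

Within this class, vanishing error can therefore be certified when $n/(p\log n)\to\infty$. Unless NP = RP, it cannot be certified when $n=O(p)$.

## 6 Applications

### 6.1 The Ising Model

Consider $n$ spin configurations on a graph with edge set $E$ and maximum degree $d$. Let $S(x)=\sum_{uv\in E}x_ux_v$, and take the uniform prior on $[0,1]$ used by Kang et al. (2024). Then (2) gives $K=2|E|$.

Edge terms are nonnegatively correlated by Griffiths' inequality. Conditioning on all spins but one shows that each has variance at least $\cosh^{-2}d$. Thus $\Sigma\ge4\lambda$ on $[0,1]$ for $\lambda=|E|/(4\cosh^2d)$. With this conservative threshold, $K/\lambda=8\cosh^2d$.

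The bound of Theorem 1 is therefore independent of the number of spins. On the square lattice, the prior includes the critical point and a range of low temperatures.

### 6.2 Binary Graphical Models

Suppose that $n$ subjects each provide a vector of $\pm1$ responses, modeled by $p$ main effects and interactions of arbitrary sign. Under the uniform prior on $[-w,w]^p$, (2) gives $K=p/w$. The undetected error is at most $\alpha+b+\pi\sqrt{p\log(en)/(nw\lambda)}$, with no sparsity or weak-dependence condition.

### 6.3 A Single Lattice or Network

When $n=1$, Theorem 3(ii) precludes a small unconditional guarantee in general. The dependence on $q$ in Theorem 1 is still informative.

Take $k=1$ and $\mathcal C=\Theta$, assumed bounded, and compute $m_0$ from a chain started without the data. Then $B$ compares an anchored chain with a cold-started chain. Concavity of $\sqrt{q\log(e/q)}$ gives the following result.

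**Corollary 2.** Consider finitely many single-observation analyses, possibly with different models and parameters. Suppose that each satisfies the conditions of Theorem 1 with $K/\lambda\le\kappa_0$ and common thresholds $\alpha,b$. Let $\bar q$ be $\alpha$ plus the expected fraction of analyses that decline, capped at one. Then the average undetected error is at most
$$\alpha+b+\pi\sqrt{\kappa_0\,\bar q\log(e/\bar q)} .$$

So an ACC that rarely declines cannot often pass a poor approximation. If the analyses are independent, $\bar q$ can be estimated from the observed fraction that decline.

## 7 Discussion

For replicated data from an exponential family, a between-chain and within-chain comparison becomes a rigorous bound on posterior error once the chains pass through the observations. The resulting rate is optimal among efficient procedures, up to $\sqrt{\log n}$, unless NP = RP.

The guarantee has limits. It requires a correctly specified model, and it is an average over the prior. By Markov's inequality, the undetected error given $\theta$ is at most $\varepsilon_n/\delta$ outside a set of prior mass $\delta$, but we make no claim at every $\theta$. The results do not cover curved families or observations with different distributions, such as the regression example of Kang et al. (2024).

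Our polynomial bound on the time needed to verify the checks is for fixed $p$, and we have not studied the constants numerically. The hard instances in Theorem 3 are artificial, so particular models may admit better certificates. Whether the logarithmic factor can be removed remains open.

## Appendix A Proof of Theorem 1

**Lemma 1.** Given $\theta$ and the tuning variables, the following hold.

(i) The path $Y_i$ has density $N^{-1}\sum_jf_\theta(y_j)/\rho(y_j)$ with respect to the law $\mathsf R$ of a stationary path.

(ii) $\Pr(J_i=j\mid Y_i)=w_{ij}(\theta)$.

(iii) $m_i(\theta)=\mathrm E\{S(X_i)\mid Y_i\}$ and $\mathrm E\{L(\psi)/L(\theta)\}=1$.

*Proof.* If $X_i$ had density $\rho$, reversibility would make $Y_i$ stationary for each value of $J_i$. The actual law of $(J_i,Y_i)$ is therefore $N^{-1}\{f_\theta(y_j)/\rho(y_j)\}\,\mathsf R(dy)$. This proves (i) and (ii). Part (iii) follows from (ii), independence over $i$, and $\sum_jw_{ij}(\psi)=1$. ∎

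The next lemma is a stopping argument in the spirit of Davis (1970).

**Lemma 2.** Let $\xi_1,\dots,\xi_k$ be square-integrable martingale differences in $\mathbb R^p$ for a filtration $(\mathcal F_i)$. Let $g_i$ be $\mathcal F_{i-1}$-measurable, and let $s>0$. Let $\sigma$ be the first $i\le k$ with $\sum_{l\le i}|\xi_l-g_l|^2>s^2$, and set $\sigma=\infty$ if there is none. Then
$$\mathrm E\Big[\Big|\sum_{i=1}^k\xi_i\Big|;\ \sigma=\infty\Big]\le s+\mathrm E\big[|\xi_\sigma|;\ \sigma\le k\big].$$

*Proof.* Put $I_i=\mathbf 1\{\sigma>i\}$ and
$$e_i=\mathrm E(\xi_iI_i\mid\mathcal F_{i-1})/\mathrm E(I_i\mid\mathcal F_{i-1}),$$
with $0/0=0$. The variables $Z_i=(\xi_i-e_i)I_i$ are martingale differences. Since $e_i$ minimizes $e\mapsto\mathrm E(|\xi_i-e|^2I_i\mid\mathcal F_{i-1})$,
$$\mathrm E\Big|\sum_iZ_i\Big|^2=\sum_i\mathrm E|Z_i|^2\le\mathrm E\sum_i|\xi_i-g_i|^2I_i\le s^2 .$$

Next, $I_{i-1}=I_i+\mathbf 1\{\sigma=i\}$ and $\mathrm E(\xi_iI_{i-1}\mid\mathcal F_{i-1})=0$. Hence
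$$\mathrm E(|e_i|I_i)=\mathrm E\big|\mathrm E(\xi_iI_i\mid\mathcal F_{i-1})\big|\le\mathrm E\big[|\xi_i|;\ \sigma=i\big].$$
On $\{\sigma=\infty\}$ we have $\sum_i\xi_i=\sum_iZ_i+\sum_ie_iI_i$, and the result follows. ∎

From now on $\theta$ is the random true parameter and $\xi_i=m_i(\theta)-\mu(\theta)$. Let $\mathcal F_i$ be generated by $\theta$, the tuning variables and $Y_1,\dots,Y_i$. By Lemma 1, the $\xi_i$ are martingale differences with $\mathrm E|\xi_i|^2\le K$.

The next lemma controls fluctuations by integrating over the parameter, a device familiar from statistical mechanics (cf. Ghirlanda and Guerra, 1998).

**Lemma 3.** If a random index $\sigma\in\{1,\dots,k,\infty\}$ satisfies $\Pr(\sigma\le k)\le q\le1$, then
$$\mathrm E\big[|\xi_\sigma|;\ \sigma\le k\big]\le\sqrt{2\pi Kq\log(ek/q)} .$$

*Proof.* Let $G\sim N(0,I_p)$ be independent of everything else. For $t>0$, set $T=D(\theta,tG)+D(\theta,-tG)\ge0$. Apply Itô's formula to the nonnegative function $D(\theta,\cdot)$ along a Brownian motion. Localization and Fatou's lemma give
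$$\mathrm E\,T\le\int_0^{t^2}\mathrm E\operatorname{tr}\Sigma(\theta+\sqrt u\,G)\,du\le t^2K .$$

By Lemma 1(iii) and Jensen's inequality, $\mathrm E(e^{v^\top\xi_i}\mid\mathcal F_0)\le e^{D(\theta,v)}$ for all $v$. Thus $\mathrm E\exp(t|G^\top\xi_i|-T)\le2$, and summing over $i$ gives
$$\mathrm E\big[\exp(t|G^\top\xi_\sigma|-T);\ \sigma\le k\big]\le2k .$$

Let $q_0=\Pr(\sigma\le k)$, which we may assume is positive. Jensen's inequality on this event gives
$$\mathrm E\big[t|G^\top\xi_\sigma|-T;\ \sigma\le k\big]\le q_0\log(2k/q_0)\le q\log(ek/q).$$
Since $\mathrm E|G^\top v|=\sqrt{2/\pi}\,|v|$, we obtain
$$\mathrm E\big[|\xi_\sigma|;\ \sigma\le k\big]\le\sqrt{\pi/2}\,\big\{tK+t^{-1}q\log(ek/q)\big\}.$$
Minimize over $t$. ∎

*Proof of Theorem 1.* We use two published facts.

- If a probability density has the form $e^{-V}$, where $V-\beta|\cdot|^2/2$ is convex and may take the value $+\infty$, then it is the image of $N(0,I)$ under a $\beta^{-1/2}$-Lipschitz map (Caffarelli, 2000).
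- For Lipschitz $\phi$ and standard Gaussian $G$, $\mathrm E|\phi(G)-\mathrm E\phi(G)|\le\sqrt{\pi/2}\;\mathrm E|\nabla\phi(G)|$ (Pisier, 1986).

When the ACC passes, the first fact applies to $Q$ with $\beta=n\lambda$, because $p_0$ is log-concave and $W\succeq\lambda I$ on $\mathcal C$.

Let $\phi$ be the density, with respect to $Q$, of the unnormalized restriction of $\Pi$ to $\mathcal C$. It is smooth, $\int\phi\,dQ=\Pi(\mathcal C)$, and
$$\nabla\log\phi=\frac nk\sum_{i=1}^k(m_i-\mu).$$
Combining the two facts, on the event of passing,
$$\mathrm{TV}(Q,\Pi)\le\Pi(\mathcal C^c)+\frac12\int|\phi-\Pi(\mathcal C)|\,dQ\le\Pi(\mathcal C^c)+\sqrt{\frac{\pi}{8n\lambda}}\int_{\mathcal C}|\nabla\log\phi|\,d\Pi .$$

The simulation depends on $\theta$ only through the data. So $\theta$ has law $\Pi$ given the data and all simulation output. Taking expectations, the undetected error is at most
$$\Pr(\text{pass},\ \theta\notin\mathcal C)+\frac nk\sqrt{\frac{\pi}{8n\lambda}}\ \mathrm E\Big[\Big|\sum_i\xi_i\Big|;\ \text{pass},\ \theta\in\mathcal C\Big]. \tag{3}$$
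The first term is at most $\Pr\{L(\psi)/L(\theta)\ge1/\alpha\}\le\alpha$, by Lemma 1(iii).

Apply Lemma 2 with $g_i=\bar m_{i-1}(\theta)-\mu(\theta)$ and $s^2=k\lambda b^2$. If the ACC passes and $\theta\in\mathcal C$, then $\sum_i|\xi_i-g_i|^2=kB(\theta)\le s^2$, so $\sigma=\infty$. In particular, $\Pr(\sigma\le k)\le q$. Lemmas 2 and 3 now bound (3) by
$$\alpha+\sqrt{\frac{\pi n}{8k}}\;b+\frac{\pi n}{2k}\sqrt{\frac{Kq\log(ek/q)}{n\lambda}} .$$
Since $n/2\le k\le n$, this proves the first claim. The second holds because $q\log(en/q)$ increases on $(0,1]$. ∎

## Appendix B Proof of Theorem 2

The constant $C_1\ge4\kappa$ is chosen in Step 3. It ensures that $\theta_0\in\mathcal C$. Constants denoted by $C$ depend only on $\kappa$ and $C_1$.

**Step 1: a stationary path.** Write $\tilde{\mathrm E}$ for expectation under $\mathsf R$, and $\operatorname{av}$ for the average over $j\le N$. Let
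$$S_j=S(Y_j),\qquad\Delta_j=S_j-\mu(\psi),\qquad\omega_j(\theta)=\frac{f_\theta(Y_j)}{f_\psi(Y_j)}=e^{(\theta-\psi)^\top\Delta_j-D(\psi,\theta-\psi)} .$$
Define the following functions of $\theta$:
$$z=\operatorname{av}\omega_j,\qquad u=\operatorname{av}\omega_j(S_j-\mu),\qquad V=\operatorname{av}\omega_j(S_j-\mu)(S_j-\mu)^\top .$$
Their stationary means are $1$, $0$ and $\Sigma$. Put $U=\sup_{\mathcal C}|u|$ and $H=\sup_{\mathcal C}\|V-\Sigma\|_F$.

For $l=0,1,2$, let $E_l$ be the supremum over $|t|\le r$ of the Euclidean distance between $\operatorname{av}\Delta_j^{\otimes l}e^{t^\top\Delta_j}$ and its stationary mean. The Hilbert-space-valued map $\Phi(v)=(v^{\otimes m}/\sqrt{m!})_{m\ge0}$ satisfies $\langle\Phi(v),\Phi(v')\rangle=e^{v^\top v'}$. For any $\beta>0$, we therefore have $e^{t^\top\Delta}=\langle\Phi(t/\beta),\Phi(\beta\Delta)\rangle$.

Apply Cauchy–Schwarz, and then apply Assumption 2(c) to each coordinate of $\Delta^{\otimes l}\otimes\Phi(\beta\Delta)$. This gives
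$$\tilde{\mathrm E}E_l^2\le\frac\tau N\,e^{r^2/\beta^2}\,\tilde{\mathrm E}\big(|\Delta|^{2l}e^{\beta^2|\Delta|^2}\big).$$

Integrating the bound on $e^{D(\psi,v)}$ in Assumption 2(b) over $v\sim N(0,2yI)$ yields
$$\tilde{\mathrm E}e^{y|\Delta|^2}\le(1-2y\Lambda)^{-p/2},\qquad0\le y<1/(2\Lambda).$$
The choice $y=1/(4p\Lambda)$ shows that $\tilde{\mathrm E}|\Delta|^{4l}\le C(p\Lambda)^{2l}$. Now take $\beta^2=1/(8\Lambda\sqrt n)$ and $y=2\beta^2$. Another application of Cauchy–Schwarz gives
$$\tilde{\mathrm E}E_l^2\le C\epsilon\,(p\lambda)^l,\qquad\text{where }\epsilon=(\tau/N)\,e^{C\bar p/\sqrt n}.$$

On $\mathcal C$ we have $|\mu(\theta)-\mu(\psi)|\le\Lambda r$, and $\Lambda^2r^2\le C\bar p\lambda$. Since $D\ge0$,
$$U\le E_1+\Lambda rE_0,\qquad H\le E_2+2\Lambda rE_1+\Lambda^2r^2E_0 .$$
Consequently
$$\tilde{\mathrm E}U^2\le C\epsilon\bar p\lambda,\qquad\tilde{\mathrm E}H^2\le C\epsilon\bar p^{\,2}\lambda^2. \tag{4}$$

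**Step 2: the checks on $W$ and $B$.** We have $z(\psi)=1$ and $\nabla z=u$, so $|z-1|\le rU$ on $\mathcal C$. Call a path *good* if $rU\le1/4$. By Lemma 1(i), an anchored path has density $z(\theta_0)$ with respect to $\mathsf R$. It therefore fails to be good with probability at most
$$\tilde{\mathrm E}[1+rU;\ rU>1/4]\le20r^2\tilde{\mathrm E}U^2\le C\epsilon\bar p^{\,2}/n .$$
All $k+1\le n$ paths are thus good, except with probability at most $C\epsilon\bar p^{\,2}$.

On a good path $3/4\le z\le5/4$. Throughout $\mathcal C$, we then have $|m_i-\mu|=|u/z|\le2U_i$ and
$$W_i=V/z-(m_i-\mu)(m_i-\mu)^\top\succeq(3\lambda-2H_i-4U_i^2)I .$$
If all paths are good, (1) also gives $B\le(8/k)\sum_{i=0}^kU_i^2$ on $\mathcal C$.

By (4) and the bound on $z(\theta_0)$,
$$\mathrm E[U_i^2;\ \text{good}]\le C\epsilon\bar p\lambda,\qquad\mathrm E[H_i;\ \text{good}]\le C\sqrt\epsilon\,\bar p\lambda .$$
A large $C_2$ makes $\epsilon(\bar p^{\,2}+\bar p/b^2)$ as small as we wish. Markov's inequality then gives $W\succeq2\lambda I$ and $B\le\lambda b^2/2$ on $\mathcal C$, with probability at least $1-\delta/2$.

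**Step 3: the check on $L$.** Let $\ell=\log L$. This function is concave, and on the event in Step 2 we have $-\nabla^2\ell=kW\succeq n\lambda I$ on $\mathcal C$.

The gradient $\nabla\ell(\theta_0)=\sum_i\{S(X_i)-m_i(\theta_0)\}$ is a sum of independent centered terms. By Lemma 1(iii), $\mathrm E|\nabla\ell(\theta_0)|^2\le kp\Lambda$.

By Lemma 1(ii) and the chain rule for relative entropy,
$$\mathrm E\{\ell(\theta_0)-\ell(\psi)\}\le k\,\mathrm{KL}(f_{\theta_0}\|f_\psi)\le k\Lambda|\psi-\theta_0|^2/2\le\kappa^2\bar p/2 .$$
The negative part of $\ell(\theta_0)-\ell(\psi)$ has mean at most $\mathrm E\{L(\psi)/L(\theta_0)\}=1$. Hence there is a constant $C_0$, depending only on $\kappa$ and $\delta$, such that with probability at least $1-\delta/2$,
$$|\nabla\ell(\theta_0)|^2\le C_0n\lambda\bar p,\qquad\ell(\theta_0)-\ell(\psi)\le C_0\bar p .$$

Set $C_1=\max(4\kappa,32C_0+16)$. If $\theta\in\Theta$ and $|\theta-\psi|=r$, then $y=|\theta-\theta_0|\ge r/2$. On the intersection of the two events,
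$$\ell(\theta)-\ell(\psi)\le C_0\bar p+y\sqrt{C_0n\lambda\bar p}-\frac{n\lambda y^2}2\le2C_0\bar p-\frac{n\lambda y^2}4\le-\bar p\le\log\frac\alpha2 .$$
Concavity extends this bound to $\Theta\setminus\mathcal C$. ∎

## Appendix C Proof of Theorem 3

### C.1 The upper bound

Let $c_*$ be the constant obtained in Section C.2. Use the ACC of Section 4.3 with $\lambda=1/8$ and $\alpha=b=n^{-1/2}$.

Let $\psi$ be the projection onto $\Theta$ of the mean of $S(X_{k+2}),\dots,S(X_n)$. At least $n/5$ terms enter this mean, so $\mathrm E|\psi-\theta|^2\le11p/n$ on easy instances. There Assumption 2 holds with $\tau=1$ and an absolute $\kappa$, except with probability at most $c_*/2$. Choose $r$ and $N$ from Theorem 2 with $\delta=c_*/2$.

For fixed $p$ and $n$, the derivatives of $W$, $B$, $\ell$ and the log density of $Q$ are bounded by polynomials in $w$. A polynomial-size grid therefore gives a test that accepts only if the three checks hold, and accepts whenever they hold with a factor of two to spare. Such a grid also samples $Q$ to total variation accuracy $n^{-1/2}$. Theorem 1 with $K=2p$ proves (i).

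### C.2 The lower bound

We construct a hidden part of the sample space that often contains no observation but tilts the posterior. We then make its existence depend on a Boolean formula. Throughout, $\epsilon_*=\min(1,\sqrt{p/n})$.

**Step 1: a random tilt.** We use Poisson weights of the kind studied by Ruelle (1987). Let $\chi$ be the $N(0,2I_p)$ density, and let $(s_l,t_l)$ be a unit-intensity Poisson process on $\mathbb R^p\times(0,\infty)$. Put
$$F(\theta)=\sum_l\chi(s_l-\theta)^2/t_l^2,\qquad a_\infty(\theta)=\{1+F(\theta)/n\}^{-n}.$$
We claim that there is an absolute $\epsilon_1>0$ such that, for all $\theta,\theta'$,
$$\Pr\big\{|a_\infty(\theta)-a_\infty(\theta')|\ge\epsilon_1\min(1,|\theta-\theta'|)\big\}\ge\epsilon_1. \tag{5}$$

By the mapping theorem, the numbers $\Gamma_l=t_l/\chi(s_l-\theta)$ form a unit-rate Poisson process on $(0,\infty)$, with independent marks $s_l-\theta\sim N(0,2I_p)$. Label them in increasing order and let $y=|\theta-\theta'|$. Then
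$$F(\theta)=\sum_l\Gamma_l^{-2},\qquad F(\theta')=\sum_l\Gamma_l^{-2}e^{\sqrt2\,yG_l-y^2/2},$$
where the $G_l$ are independent standard normal variables, independent of $(\Gamma_l)$.

Let $R$ be the second sum without its first term. Given $\Gamma_1$, the variable $R$ is stochastically smaller than an unconditioned copy of $F(\theta')$. By stationarity, that copy has the law of $\sum_l\Gamma_l^{-2}$. This law gives positive mass to $[0,1/16]$, as one sees by conditioning on there being no point below $32$ and applying Markov's inequality.

So the event $\{1\le\Gamma_1\le2,\ R\le1/16\}$ has probability bounded below by an absolute constant. Neither this event nor $F(\theta)$ involves $G_1$. Work on this event and condition on everything except $G_1$. Note that $x\mapsto(1+x/n)^{-n}$ has derivative at most $-e^{-2x}$ for $x\ge0$.

- Suppose that $y\ge1$. If $G_1\le-2$, then $F(\theta')\le1/8$, whereas $F(\theta)\ge1/4$. The two values of $a_\infty$ then differ by at least $e^{-1/2}/8$.
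- Suppose that $y<1$. For $G_1\in[-1,1]$ we have $F(\theta')\le5$. On this interval, $a_\infty(\theta')$ is monotone in $G_1$, with slope at least $c'y$ in absolute value for an absolute $c'>0$. It therefore differs from $a_\infty(\theta)$ by at least $c'y/2$ throughout one of the intervals $[-1,-1/2]$ and $[1/2,1]$.

This proves (5).

**Step 2: a finite model.** Let $\nu_v$ and $\nu_h$ be finite "visible" and "hidden" measures on $\mathcal U=[-2w,2w]^p$, with Laplace transforms $c_v$ and $c_h$. Put
$$a=\{c_v/(c_v+c_h)\}^n .$$
The *visible model* has base measure $\nu_v$ and statistic $S(s)=s$. Draw $\theta$ from the prior, data $X$ from the visible model, and $\theta'$ from its posterior $\Pi_v(\cdot\mid X)$.

We claim that $w$ and finitely supported rational measures $\nu_v,\nu_h$ can be chosen so that the visible model is easy and
$$\Pr\{|a(\theta)-a(\theta')|>\eta\}>\epsilon_2,\qquad\text{where }\eta=\epsilon_1\epsilon_*/2,\quad\epsilon_2=\epsilon_1/24. \tag{6}$$

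First let $\nu_v$ be $N(0,I_p)$ restricted to $\mathcal U$, and let
$$\nu_h=\frac1{n(4\pi)^p}\sum_{l:\,s_l\in\mathcal U}t_l^{-2}e^{-|s_l|^2/2}\,\delta_{s_l},$$
which is almost surely finite. As $w\to\infty$, the following hold.

- The function $e^{-|\theta|^2/2}c_v(\theta)$ tends to one uniformly on $\Theta$.
- The function $ne^{-|\theta|^2/2}c_h(\theta)$ is $F(\theta)$ with the points outside $\mathcal U$ omitted. The omitted sum has the law of $\{\int_{\mathcal U^c}\chi(s-\theta)\,ds\}^2F(\theta)$. It therefore tends to zero in probability, at a rate uniform over $\theta\in\Theta$.
- The visible posterior is $N(\bar S,I/n)$ restricted to $\Theta$, up to a uniform factor $1+o(1)$, where $\bar S$ is the sample mean. The distance from $\theta$ to the boundary of $\Theta$ diverges in probability, so $\theta'-\theta$ converges in law to $N(0,2I/n)$.

By the Paley–Zygmund inequality, a $N(0,2I_p/n)$ vector has squared norm greater than $p/n$ with probability at least $1/12$. The pair $(\theta,\theta')$ is independent of the Poisson process. Hence (5) gives (6) for large $w$, on average over that process. Fix a realization for which (6) holds.

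We may take $w$ so large that $\mu(\theta)-\theta$ and $\Sigma(\theta)-I$ are as small as we wish on $\Theta$. Moreover, $\Sigma\preceq I$ everywhere, since truncating a normal variable to an interval reduces its variance.

Now approximate both measures weakly by finitely supported measures on $\mathcal U$ with rational atoms and weights. The Laplace transforms and their derivatives converge locally uniformly, and the law of $(\theta,\theta')$ converges weakly. The strict inequalities in (6) therefore persist, as do the required bounds on $\mu$ and $\Sigma$.

For a fine enough approximation, $\Sigma\preceq2I$ within distance $\operatorname{diam}\mathcal U$ of $\Theta$. This gives $D(\theta,v)\le|v|^2$ for $\theta\in\Theta$ and $|v|\le\operatorname{diam}\mathcal U$. For larger $v$, we have $D(\theta,v)\le|v|\operatorname{diam}\mathcal U\le|v|^2$. The visible model, equipped with its exact sampler, is thus easy.

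**Step 3: the two posteriors.** The *full model* is the disjoint union of the visible and hidden atoms. For a dataset $x$ consisting of visible states, let $\bar a(x)=\int a\,d\Pi_v(\cdot\mid x)\le1$. The marginal probability of $x$ in the full model is $\bar a(x)$ times its marginal probability in the visible model. The full posterior is $\Pi_f=a\,\Pi_v/\bar a$. Therefore
$$\bar a\,\mathrm{TV}(\Pi_f,\Pi_v)=\frac12\int|a-\bar a|\,d\Pi_v\ge\frac14\iint|a(\theta)-a(\theta')|\,\Pi_v(d\theta)\,\Pi_v(d\theta').$$

Given $X$, the variables $\theta$ and $\theta'$ in (6) are independent draws from $\Pi_v$. So the left side exceeds $\eta\epsilon_2/8$ on a set $\mathcal D$ of datasets whose visible-model probability is at least $\epsilon_2/2$. For each $x\in\mathcal D$, choose a finite union $A_x$ of rational boxes such that
$$\bar a(x)\{\Pi_f(A_x\mid x)-\Pi_v(A_x\mid x)\}>\eta\epsilon_2/8. \tag{7}$$
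All these objects depend only on $p$ and $n$. They form a finite table, which can be built into an algorithm to any fixed precision.

**Step 4: the reduction.** Let $\varphi$ be a Boolean formula with at most one satisfying assignment. Build an instance whose states are the visible atoms and the pairs $(s,z)$, where $s$ is a hidden atom and $z$ is an assignment. The pair $(s,z)$ has statistic $s$ and weight $\nu_h(\{s\})\varphi(z)$.

From a visible state, the kernel draws exactly from the visible model at $\psi$. From any other state it stays put. This kernel is reversible and does not depend on $\varphi$. It can be simulated in polynomial time with negligible error.

If $\varphi$ is unsatisfiable, the instance is the easy visible model. Otherwise it is the full model.

Draw $X$ from the prior predictive distribution of the visible model, run the supposed certifier, and consider
$$\zeta=\mathrm E\big[\mathbf 1\{X\in\mathcal D,\ \text{pass}\}\,\bar a(X)\{\Pi_f(A_X\mid X)-Q(A_X)\}\big].$$
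If $\varphi$ is satisfiable, the factor $\bar a$ converts this to an expectation under the full model. The assumed error bound then gives $\zeta\le c_*\epsilon_*$. If $\varphi$ is unsatisfiable, (7) and the two assumed properties of the certifier give
$$\zeta\ge(\epsilon_2/2-c_*)\,\eta\epsilon_2/8-c_*\epsilon_* .$$
For a small enough absolute constant $c_*$, the last expression is at least $2c_*\epsilon_*$.

Replacing $Q(A_X)$ by the indicator that one draw from $Q$ lies in $A_X$ gives an unbiased estimate of $\zeta$ with values in $[-1,1]$. A number of repetitions depending only on $p$ and $n$ therefore decides whether $\varphi$ is satisfiable, with error probability below $1/3$.

Valiant and Vazirani (1986) showed that a randomized polynomial-time algorithm for satisfiability of formulas with at most one solution implies NP = RP. This proves (ii). If $\varphi$ can only be queried, distinguishing no solution from one solution takes exponentially many queries, which gives the unconditional version. ∎

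## References

Alquier, P., Friel, N., Everitt, R., and Boland, A. (2016). Noisy Monte Carlo: Convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26:29–47.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76:633–642.

Bhatnagar, N., Bogdanov, A., and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. In *APPROX/RANDOM 2011*.

Biswas, N. and Mackey, L. (2024). Bounding Wasserstein distance with couplings. *Journal of the American Statistical Association*, 119.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563.

Davis, B. (1970). On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190.

Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag–Clifford e-values for unnormalized testing. arXiv:2603.15845.

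Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statistical Science*, 7:457–472.

Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society, Series B*, 54:657–699.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31:9149–9155.

Grosse, R. B., Ancha, S., and Roy, D. M. (2016). Measuring the reliability of MCMC inference with bidirectional Monte Carlo. arXiv:1606.02275.

Habeck, M., Rudolf, D., and Sprungk, B. (2020). Stability of doubly-intractable distributions. arXiv:2004.07310.

Haran, M., Kang, B., and Park, J. (2026). Algorithms for models with intractable normalizing functions. arXiv:2603.17460.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14:1771–1800.

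Kang, B., Hughes, J., and Haran, M. (2024). Measuring sample quality in algorithms for intractable normalizing function problems. arXiv:2109.05121 (first version 2021).

Koehler, F., Lee, H., and Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

Liang, F. (2010). A double Metropolis–Hastings sampler for spatial models with intractable normalizing constants. *Journal of Statistical Computation and Simulation*, 80:1007–1022.

Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In *EMNLP 2018*.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In *Uncertainty in Artificial Intelligence*, 359–366.

Park, J. and Haran, M. (2018). Bayesian inference in the presence of intractable normalizing functions. *Journal of the American Statistical Association*, 113:1372–1390.

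Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108:225–239.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences*, 117:16880–16890.
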